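# The Price of Doing No Harm in Online-Optimized RAG

Claude

*Autonomous unpublished manuscript*

## Abstract

Online-Optimized RAG (Pan, Li and Wang, 2025) adapts tool embeddings from success/failure feedback. It aims to repair poor initial embeddings without making users pay for exploration. We determine how far both aims can be met at once. Consider $I\ge3$ tools, $T$ rounds and queries of norm at most one. Call a policy *$\epsilon$-harmless* if its expected total cross-entropy never exceeds that of the frozen initial embeddings by more than $\epsilon$. Put $L=\log(\sqrt{IT}/\epsilon)$, and suppose that $\epsilon\le(IT)^{1/3}$, $1\le L\le T/(16I)$ and $1\le D\le\sqrt{T/I}$. For worst-case initial embeddings and adaptive environments, the minimax regret of such policies against embeddings within distance $D$ is
$$\Theta\big(D\sqrt{IT}+\min\{D,L\}\,N\big).$$
Here $N=\sqrt{ITL}$ if every query has exactly one correct tool, and $N=\min\{T,IT/\epsilon\}$ if some queries may have none. Constant harm therefore costs at most a factor $O(\sqrt{\log T})$ in the first case and forces linear regret in the second. No lower bound on retrieval probabilities is assumed. Our optimal policy mixes several softmax distributions. We also show that, already for three tools, a policy with constant harm that only updates embeddings has linear regret at distance $D=O(\log T)$.

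## 1 Introduction

A tool-using agent typically chooses a function by comparing a query embedding with stored tool embeddings. Pan, Li and Wang (2025) propose to keep training the stored embeddings after deployment. Their algorithm, ORAG, samples a tool from a softmax, observes whether the call succeeded, and takes an importance-weighted gradient step. They prove cross-entropy regret $O(D\sqrt{T/\underline p})$, where $D$ bounds the distance from the initial embeddings to the optimum and $\underline p$ is an assumed lower bound on the probability of retrieving the correct tool. They also emphasize that ORAG has no forced exploration, so present users do not pay for later improvements.

However, their analysis does not guarantee this second property. An operator can always leave the embeddings frozen, and at the tuned learning rate the bound allows a loss of order $\sqrt T$ against that option. Bandit theory suggests that such a loss is unavoidable. Constant regret against one arm forces linear regret against another (Lattimore, 2015). For a randomized baseline, the price grows polynomially in the inverse of its smallest action probability (Müller et al., 2025). A confident softmax retriever gives most tools extremely small probability.

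We show that the answer depends on one modeling assumption of Pan et al.: that each query has exactly one correct tool. Under this assumption, a shortage of successes among the tools we do call reveals that we are overlooking the correct one. We can detect this without calling any overlooked tool, and we can wait to explore until exploration is expected to lower the loss. If a query may have no correct tool, as in their time-varying database, the same evidence is ambiguous.

Our contributions are as follows. The first three hold in the parameter range given in the abstract.

- **An algorithm with bounded harm.** When every query is answerable, it loses at most $\epsilon$ in expectation to the frozen embeddings and has regret $O(D\sqrt{ITL})$. It needs neither $\underline p$ nor knowledge of $D$.
- **A matching lower bound.** We determine the optimal trade-off up to universal constants, including logarithmic factors. The upper bound holds for every initialization. The lower bound uses a worst-case initialization and an adaptive environment.
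- **The cost of unanswerable queries.** If they are allowed, the term $\sqrt{ITL}$ is replaced by $\min\{T,IT/\epsilon\}$, again with matching bounds.
- **A barrier for embedding updates.** With three tools and $\epsilon\le T/1024$, an $\epsilon$-harmless policy that fixes its embeddings before seeing the query can be forced to have regret $T/512$ at distance $O(\epsilon+\log T)$. This covers ORAG with any learning rates.

Related work and the origins of our techniques are discussed in Appendix A.

## 2 Problem Setup

### 2.1 Retrieval with success/failure feedback

There are $I\ge3$ tools. Embeddings $\Theta=[\theta_1,\dots,\theta_I]^\top\in\mathbb R^{I\times d}$ and a query $q\in\mathbb R^d$ define the retrieval distribution
$$p_i(q,\Theta)=\frac{\exp(q^\top\theta_i)}{\sum_{j}\exp(q^\top\theta_j)} .$$
The policy is given initial embeddings $\Theta_1$ and the horizon $T$.

In round $t$, the environment chooses a query with $\|q_t\|_2\le1$ and a correct tool $i_t^*$. It may randomize and may react to earlier rounds. The policy sees $q_t$, chooses a distribution $p_t$ (possibly at random), draws $i_t\sim p_t$, and observes only $r_t=\mathbb 1\{i_t=i_t^*\}$. A subscript $*$ denotes the entry at $i_t^*$.

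We consider two models.

- In a **closed catalog**, $i_t^*\in\{1,\dots,I\}$ in every round. This is the main setting of Pan et al.
- In an **open catalog**, the environment may also set $i_t^*=\varnothing$. Every call then fails, and the policy is not told why. This is the situation in their Section 3.1 before the right tool is added.

Cross-entropy is charged only on answerable rounds. The regret against fixed embeddings $\Theta$ is
$$\mathrm{Reg}(\Theta)=\sum_{t:\,i_t^*\neq\varnothing}\log\frac{p_*(q_t,\Theta)}{p_{t,*}} .$$

### 2.2 Harmless policies

A policy is **$\epsilon$-harmless** in a model if $\mathbb E[\mathrm{Reg}(\Theta_1)]\le\epsilon$ in every environment of that model. We study
$$R(\epsilon,D)=\sup_{d,\,\Theta_1}\ \inf_{\epsilon\text{-harmless policies}}\ \sup_{\text{environments}}\ \sup_{\|\Theta-\Theta_1\|_F\le D}\mathbb E[\mathrm{Reg}(\Theta)].$$
Write $L=\log(\sqrt{IT}/\epsilon)$, with natural logarithms throughout. Our standing assumption is
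$$0<\epsilon\le(IT)^{1/3},\qquad 1\le L\le \frac{T}{16I}.\tag{A}$$
We also write
$$N=\begin{cases}\sqrt{ITL}&\text{closed catalog},\\ \min\{T,\ IT/\epsilon\}&\text{open catalog}.\end{cases}$$
Under (A), $N\ge\sqrt{ITL}$ in both models.

Three remarks clarify the setup. First, the loss is that of the distribution actually used for retrieval, so exploration is charged in full. Second, on a fixed sequence our upper bound applies in particular to the hindsight optimum used by Pan et al. Our lower bounds use a fixed comparator in the ball, which need not be that optimum. Third, the exponent $1/3$ in (A) serves only to give $\log(IT/\epsilon)\le4L$. Any fixed exponent below $1/2$ works with different constants.

## 3 Harmless ORAG: Algorithm

The algorithm mixes the frozen retriever, several adapted retrievers and the uniform distribution. A scalar account $x_t$ controls the weight of the uniform distribution.

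**Algorithm 1 (Harmless ORAG).**

*Parameters.* Set
$$\tau=\sqrt{\frac{L}{IT}},\qquad \beta=\frac LT=I\tau^2,\qquad \mu=\frac{\epsilon}{6T},\qquad J=\lceil\log_2T\rceil .$$
Set $\kappa=\tau/4$ for a closed catalog and $\kappa=0$ for an open one.

*Initialization.* For $k=1,\dots,J$, set $\Theta^k_1=\Theta_1$, $\eta_k=2^k/\sqrt{IT}$ and $w_{1,k}=2^{-k}\epsilon\tau/6$. Set $w_{1,0}=1-\sum_{k\ge1}w_{1,k}$ and $x_1=\epsilon\beta/3$.

*For $t=1,\dots,T$:*

1. Observe $q_t$ and form
$$f_t^0=(1-\mu)\,p(q_t,\Theta_1)+\tfrac{\mu}{I}\mathbf 1,\qquad f_t^k=(1-2I\tau)\,p(q_t,\Theta_t^k)+2\tau\mathbf 1\quad(k\ge1).$$
2. Put $m_t=\sum_{k=0}^Jw_{t,k}f_t^k$, $\gamma_t=\min\{x_t,\frac12\}$ and $p_t=(1-\gamma_t)m_t+\frac{\gamma_t}{I}\mathbf 1$.
3. Draw $i_t\sim p_t$, observe $r_t$, and put $u_t=r_t\mathbb 1\{p_{t,i_t}\ge\tau\}/p_{t,i_t}$.
4. Update the embeddings:
$$\Theta^k_{t+1}=\Theta^k_t-\eta_ku_t\big(p(q_t,\Theta^k_t)-e_{i_t}\big)q_t^\top .$$
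5. Update the weights:
$$w_{t+1,k}=w_{t,k}\Big(1-\tau u_t+\tau u_t\frac{f^k_{t,i_t}}{m_{t,i_t}}\Big).$$
6. Update the account:
$$x_{t+1}=x_t\Big(1-2\beta+\kappa(1-u_t)+\frac{r_t\tau^2}{2p_{t,i_t}^2}\Big).$$

Call an answerable round **visible** if $p_{t,*}\ge\tau$ and **hidden** otherwise. Let $\mathcal V$ and $\mathcal H$ be the corresponding sets of rounds. Define the gain from exploration by $G_t=\log(p_{t,*}/m_{t,*})$ on answerable rounds and $G_t=0$ otherwise. The following lemma is the central property of the algorithm.

**Lemma 3.1.** *Under (A), in either model and every environment,*
$$\mathbb E\sum_{t}G_t\ge-\frac\epsilon3,\qquad \mathbb E\sum_{t\in\mathcal V}\frac1{p_{t,*}}\le64\,IT,\qquad \mathbb E|\mathcal H|\le192\,N .$$

The first inequality says that exploration pays for itself, up to $\epsilon/3$. The other two replace the assumption $p_{t,*}\ge\underline p$.

Intuitively, $1-u_t$ has mean zero on a visible round and equals one on a hidden round. In a closed catalog it therefore counts hidden rounds without bias, even if the overlooked tools are never called. On a hidden round, uniform exploration lowers the cross-entropy, so we can credit the account for a gain that we did not observe. Once the account is large, every tool has probability at least $\tau$ and hidden rounds stop. In an open catalog, $1-u_t$ also counts unanswerable rounds, so we must set $\kappa=0$.

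**Relation to ORAG.** The coefficients of $q_t$ in ORAG's gradient estimate sum over the tools to $1-r_t/p_{t,i_t}$. Our statistic $1-u_t$ is a truncated version of this sum.

**Computation.** A round takes $O(Id\log T)$ time, against $O(Id)$ for ORAG. No projection is needed.

## 4 Theoretical Analysis

Below, $c,C>0$ are universal constants, which we have not optimized. All proofs are in Appendix B.

**Theorem 4.1.** *Assume (A). In either model and for every $d$ and $\Theta_1$, Algorithm 1 is $\epsilon$-harmless. Moreover, in every environment, for every $D\in[1,T]$ and every $\Theta$ with $\|\Theta-\Theta_1\|_F\le D$,*
$$\mathbb E[\mathrm{Reg}(\Theta)]\le C\big(D\sqrt{IT}+\min\{D,L\}\,N\big).$$

The first term is the cost of learning from visible rounds. The second is the cost of the hidden rounds that pass before the algorithm can afford to explore. Neither can be improved.

**Theorem 4.2.** *Assume (A) and $1\le D\le\sqrt{T/I}$. In either model there are $d$ and $\Theta_1$ with the following property. For every $\epsilon$-harmless policy, there are an environment in which every query is answerable and a $\Theta$ with $\|\Theta-\Theta_1\|_F\le D$ such that*
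$$\mathbb E[\mathrm{Reg}(\Theta)]\ge c\big(D\sqrt{IT}+\min\{D,L\}\,N\big).$$
*If $L\ge64$, then i.i.d. environments with $d=1$ already force regret $c\min\{D,L\}\sqrt{ITL}$ in the closed model and $c\min\{D,L\}\min\{T,IT/(\epsilon L^2)\}$ in the open model.*

Together the two theorems give the exact trade-off.

**Corollary 4.3.** *Under (A) and for $1\le D\le\sqrt{T/I}$, in both models,*
$$R(\epsilon,D)=\Theta\big(D\sqrt{IT}+\min\{D,L\}\,N\big).$$

For a closed catalog, the rate has three regimes.

| Distance to the comparator | Optimal regret |
|---|---|
| $1\le D\le L$ | $D\sqrt{ITL}$ |
| $L\le D\le L^{3/2}$ | $L^{3/2}\sqrt{IT}$ |
| $D\ge L^{3/2}$ | $D\sqrt{IT}$ |

The proof shows that the term $D\sqrt{IT}$ binds all policies, harmless or not. Thus harmlessness is free in the last regime. For an open catalog, any $\epsilon\le I$ forces linear regret. This regret occurs in an environment where every query is answerable, so the possibility of an unanswerable query is enough to cause it.

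In the closed model the dependence on $\epsilon$ is logarithmic. We can therefore make the harm small enough that a correctly initialized system behaves as if it were frozen.

**Corollary 4.4.** *Let the catalog be closed, $T\ge\max\{3,\,64I\log T\}$ and $\epsilon=T^{-3}$. Algorithm 1 has expected regret $O(D\sqrt{IT\log T})$ at every distance $D\in[1,T]$. If each $i_t^*$ is drawn from $p(q_t,\Theta_1)$ given $q_t$ and the past, then its retrievals can be coupled with those of the frozen retriever so that all $T$ of them agree with probability at least $1-1/T$.*

Algorithm 1 retrieves from a mixture of softmax distributions. Call a policy **embedding-only** if $p_t=p(q_t,\Theta_t')$ for some possibly random $\Theta'_t$ chosen before $q_t$ is seen. ORAG is embedding-only for all learning rates, with or without projection. Our last result shows that leaving this class is necessary.

**Theorem 4.5.** *Let $I=3$, $d=1$, $0<\epsilon\le T/1024$ and $B=\max\{2048\epsilon,\ 4\log(32T)\}$. There are $\Theta_1$ and $\Theta'$ with $\|\Theta'-\Theta_1\|_F\le B$, and a closed i.i.d. environment whose expected loss is minimized by $\Theta'$, with the following property. Every embedding-only policy that is $\epsilon$-harmless in the closed model has $\mathbb E[\mathrm{Reg}(\Theta')]\ge T/512$ in this environment.*

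For $\epsilon=1$ and large $T$, Algorithm 1 has regret $O(\sqrt T\log^{3/2}T)$ on the same instance.

## 5 Conclusion

We determined, in the range of Corollary 4.3, how much a retriever can learn while staying within $\epsilon$ of its frozen initialization. With one correct tool per query, very little is lost. Constant harm and sublinear worst-case regret become incompatible if queries may be unanswerable or if only embeddings may change.

Our harm guarantee concerns expected cross-entropy. Outside the calibrated case of Corollary 4.4, it does not bound the change in success rate. We leave open high-probability guarantees, the case of a small known number of unanswerable queries, and the exact trade-off for non-adaptive environments.

## References

- Cesa-Bianchi, N., Mansour, Y., Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Even-Dar, E., Kearns, M., Mansour, Y., Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning* 72.
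- Foster, D., Kale, S., Luo, H., Mohri, M., Sridharan, K. (2018). Logistic regression: the importance of being improper. *COLT*.
- Hazan, E., Kale, S. (2011). Newtron: an efficient bandit algorithm for online multiclass prediction. *NeurIPS*.
- Hazan, E., Koren, T., Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.
- Kakade, S., Shalev-Shwartz, S., Tewari, A. (2008). Efficient bandit algorithms for online multiclass prediction. *ICML*.
- Koolen, W. (2013). The Pareto regret frontier. *NeurIPS*.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Müller, A., Schneider, J., Skoulakis, S., Viano, L., Cevher, V. (2025). Best of both worlds: regret minimization versus minimax play. *ICML*.
- Orabona, F., Pál, D. (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- Orseau, L., Lattimore, T., Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
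- Pan, Y., Li, X., Wang, H. (2025). Online-Optimized RAG for tool use and function calling. arXiv:2509.20415.
- Sani, A., Neu, G., Lazaric, A. (2014). Exploiting easy data in online optimization. *NeurIPS*.
- Shibukawa, Y., Tsuchiya, T., Sakaue, S., Yamanishi, K. (2025). Bandit and delayed feedback in online structured prediction. *NeurIPS*.
- van der Hoeven, D. (2020). Exploiting the surrogate gap in online multiclass classification. *NeurIPS*.
- van der Hoeven, D., Cutkosky, A., Luo, H. (2020). Comparator-adaptive convex bandits. *NeurIPS*.

## Appendix A Related Work

### A.1 Protecting a baseline

With full information, constant regret against one baseline is compatible with nearly optimal regret against all others (Even-Dar et al., 2008; Koolen, 2013; Sani et al., 2014; Orabona and Pál, 2016). For cross-entropy, a Bayesian mixture with prior weight $e^{-\epsilon}$ on the baseline suffices.

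The closest bandit results concern linear rewards. Lattimore (2015) shows that regret $\epsilon$ against one of $I$ arms forces regret $\Omega(\min\{T,IT/\epsilon\})$ against another. Our open-catalog bound is a cross-entropy counterpart of his. Müller et al. (2025) obtain constant regret against a baseline whose probabilities are all at least $\delta$, together with regret $\tilde O(\sqrt T/\delta)$, and show that polynomial dependence on $1/\delta$ is necessary. Our closed-catalog result has no such dependence, because it uses both the uniqueness of the correct tool and the curvature of the loss.

Van der Hoeven et al. (2020) give comparator-adaptive bounds for convex bandits, with rates $T^{3/4}$ and, for smooth losses, $T^{2/3}$. They observe loss values and assume that the baseline's loss is known. Neither is available here.

### A.2 Bandit multiclass prediction

The feedback model and the importance-weighted estimator go back to Kakade et al. (2008). Hazan and Kale (2011) study log-loss regret in this model. Foster et al. (2018), van der Hoeven (2020) and Shibukawa et al. (2025) obtain $\sqrt T$-type bounds on mistakes relative to a surrogate loss. To our knowledge, none of this work gives a horizon-independent cross-entropy guarantee against an arbitrary initial model together with sublinear regret against other models.

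### A.3 Techniques

Step 4 of Algorithm 1 is importance-weighted gradient descent, as in Pan et al. Step 5 is Soft-Bayes (Orseau et al., 2017), with importance weights as in Foster et al. (2018) and a biased prior as in Sani et al. (2014). The account in Step 6 follows the Prod and coin-betting pattern (Cesa-Bianchi et al., 2007; Orabona and Pál, 2016). Offsetting estimator variance by slack in the loss is in the spirit of van der Hoeven (2020). The use of two query scales in Theorem 4.5 is reminiscent of Hazan et al. (2014). The new ingredient of the algorithm is to fund exploration from the shortfall $1-u_t$.

## Appendix B Proofs

### B.1 Proof of Lemma 3.1

Assumption (A) gives
$$I\tau\le\tfrac14,\qquad \beta\le\tfrac1{48},\qquad \epsilon\le\sqrt{IT}\le\tfrac T4,\qquad \epsilon\tau=\sqrt L\,e^{-L}\le1,\qquad \log\frac{IT}{\epsilon}\le4L .$$
Since $0\le\tau u_t\le1$, each $w_t$ is a positive probability vector. Put $Z_t=x_{t+1}/x_t-1$. Then $Z_t\ge-2\beta-\kappa/\tau\ge-\frac12$, so $x_t>0$. Every entry of every $f_t^k$ is at least $\mu/I$, and hence
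$$p_{t,i}\ge\frac{\epsilon}{12IT}.\tag{1}$$

Let $\mathbb E_t$ denote expectation over the draw of $i_t$, given the past and $(q_t,i_t^*)$. On a visible round, $\mathbb E_tu_t=1$ and $\mathbb E_tu_t^2=1/p_{t,*}$. On all other rounds, $u_t=0$. Within a round we abbreviate $p=p_{t,*}$.

**Step 1: the account is backed by gains.** Put $h_t=\frac1{Ip}-2$ on answerable rounds and $h_t=0$ otherwise. On an answerable round, $m_{t,*}=(p-\gamma_t/I)/(1-\gamma_t)$, so
$$G_t=\log(1-\gamma_t)-\log\Big(1-\frac{\gamma_t}{Ip}\Big)\ge\gamma_th_t .$$
If $x_t\le\frac12$, then $\gamma_t=x_t$ and $p\ge x_t/I$. If $x_t>\frac12$, then $p\ge\frac1{2I}$ and $h_t\le0$. In all cases, therefore,
$$G_t\ge x_th_t\qquad\text{and}\qquad x_th_t\le1 .\tag{2}$$

On an answerable round,
$$\mathbb E_tZ_t=\frac{\tau^2}{2p}-2\beta+\kappa\mathbb 1\{t\in\mathcal H\}\le\frac{\tau^2}{p}-2\beta=\beta h_t,$$
because $\kappa\le\tau^2/(2p)$ when $p<\tau$. An unanswerable round occurs only in the open model, where $\kappa=0$, and then $Z_t=-2\beta\le\beta h_t$. Summing over rounds gives
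$$0\le\mathbb E\,x_{T+1}\le x_1+\beta\,\mathbb E\sum_tx_th_t .$$
With (2), this yields $\mathbb E\sum_tG_t\ge-x_1/\beta=-\epsilon/3$. With Jensen's inequality, it also yields
$$\mathbb E\sum_t\log(1+Z_t)\le\log\Big(1+\frac{3T}{\epsilon}\Big)\le5L.\tag{3}$$

**Step 2: difficult rounds increase the account.**

*Visible rounds.* Here $Z_t=\kappa-2\beta+r_tA$, where $A=\frac{\tau^2}{2p^2}-\frac\kappa p$ satisfies $|A|\le\frac\tau{2p}$. Since $p\ge\tau$,
$$\mathbb E_tZ_t^2\le pA^2+(\mathbb E_tZ_t)^2\le\frac{\tau^2}{4p}+\frac{\tau^4}{4p^2}+4\beta^2\le\frac{3\tau^2}{8p}+\beta .$$
The inequality $\log(1+z)\ge z-z^2$ for $z\ge-\frac12$ now gives
$$\mathbb E_t\log(1+Z_t)\ge\frac{\tau^2}{8p}-3\beta .$$

*Hidden rounds.* Here $1+Z_t=a+r_t\tau^2/(2p^2)$ with $a=1+\kappa-2\beta$. We have $a\le2$ and $\log a\ge\log(1+\kappa)+\log(1-2\beta)\ge\kappa/2-3\beta$. Hence
$$\mathbb E_t\log(1+Z_t)\ge\frac\kappa2-3\beta+p\log\Big(1+\frac{\tau^2}{4p^2}\Big).$$
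We claim that the last term is at least $\epsilon L/(24IT)$. If $p\le\frac12\tau e^{-L/4}$, the logarithm is at least $L/2$, and (1) gives the claim. Otherwise the term is at least $p\log\frac54\ge\frac1{10}\tau e^{-L/4}$, whereas $\epsilon L/(IT)=\tau\sqrt L\,e^{-L}\le\tau e^{-L/4}$.

*Unanswerable rounds.* Here $\log(1+Z_t)=\log(1-2\beta)\ge-3\beta$.

Insert the three bounds into (3) and use $\beta T=L$:
$$\frac{\tau^2}{8}\,\mathbb E\sum_{t\in\mathcal V}\frac1{p_{t,*}}+\Big(\frac\kappa2+\frac{\epsilon L}{24IT}\Big)\mathbb E|\mathcal H|\le8L .$$
Thus $\mathbb E\sum_{\mathcal V}1/p_{t,*}\le64IT$. In the closed model, $\mathbb E|\mathcal H|\le64L/\tau=64\sqrt{ITL}$. In the open model, $\mathbb E|\mathcal H|\le\min\{T,192IT/\epsilon\}$. ∎

### B.2 Proof of Theorem 4.1

**The mixture.** By concavity of the logarithm,
$$\log\frac{w_{t+1,k}}{w_{t,k}}\ge\tau u_t\log\frac{f^k_{t,i_t}}{m_{t,i_t}} .$$
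Sum over $t$, take expectations and use $w_{T+1,k}\le1$. For every $k\ge0$ we obtain
$$\mathbb E\sum_{t\in\mathcal V}\log\frac{f^k_{t,*}}{m_{t,*}}\le\frac1\tau\log\frac1{w_{1,k}} .\tag{4}$$
On a hidden round, $m_{t,*}\le2p_{t,*}<2\tau\le f^k_{t,*}$ for all $k\ge1$. Since $m_{t,*}$ is an average of the $f^k_{t,*}$, this forces
$$f^0_{t,*}\le m_{t,*}\qquad(t\in\mathcal H).\tag{5}$$

**Harm.** On every answerable round,
$$\log\frac{p_*(q_t,\Theta_1)}{p_{t,*}}\le2\mu+\log\frac{f^0_{t,*}}{m_{t,*}}-G_t .$$
The first term sums to at most $\epsilon/3$. By (4), (5) and $w_{1,0}\ge1-\epsilon\tau/6$, the second sums to at most $\epsilon/3$ in expectation. By Lemma 3.1, so does the third. Hence the algorithm is $\epsilon$-harmless.

**Regret.** Choose $k\in\{1,\dots,J\}$ with $D\le2^k\le2D$, and put $l_t(\Theta)=-\log p_*(q_t,\Theta)$. This function is convex and $\sqrt2$-Lipschitz in Frobenius norm. The update in Step 4 equals $-\eta_ku_t\nabla l_t(\Theta^k_t)$ on visible rounds and zero on all other rounds. Expanding $\|\Theta^k_{t+1}-\Theta\|_F^2$ and telescoping gives
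$$\sum_{t\in\mathcal V}u_t\big(l_t(\Theta^k_t)-l_t(\Theta)\big)\le\frac{D^2}{2\eta_k}+\eta_k\sum_{t\in\mathcal V}u_t^2 .$$
By Lemma 3.1, therefore,
$$\mathbb E\sum_{t\in\mathcal V}\big(l_t(\Theta^k_t)-l_t(\Theta)\big)\le\frac{D^2}{2\eta_k}+64\eta_kIT\le129D\sqrt{IT}.\tag{6}$$

On a visible round, $-\log(1-2I\tau)\le4I\tau$ gives
$$\log\frac{p_*(q_t,\Theta)}{m_{t,*}}\le l_t(\Theta^k_t)-l_t(\Theta)+4I\tau+\log\frac{f^k_{t,*}}{m_{t,*}} .$$
We have $4I\tau T=4\sqrt{ITL}$ and
$$\frac1\tau\log\frac1{w_{1,k}}\le\frac{L+\log(12D)}{\tau}\le\sqrt{ITL}+3D\sqrt{IT}.$$
By (4) and (6), the visible rounds contribute at most $132D\sqrt{IT}+5\sqrt{ITL}$ in expectation.

On a hidden round, (5) gives
$$\log\frac{p_*(q_t,\Theta)}{m_{t,*}}\le\log\frac{p_*(q_t,\Theta)}{f^0_{t,*}}\le\min\Big\{\sqrt2D+2\mu,\ \log\frac I\mu\Big\}\le6\min\{D,L\}.$$

Finally, replacing $m_{t,*}$ by $p_{t,*}$ adds $-\mathbb E\sum_tG_t\le\epsilon/3\le\sqrt{IT}$. Altogether,
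$$\mathbb E[\mathrm{Reg}(\Theta)]\le133D\sqrt{IT}+5\sqrt{ITL}+6\min\{D,L\}\,\mathbb E|\mathcal H| .$$
Lemma 3.1 and $N\ge\sqrt{ITL}$ finish the proof. ∎

### B.3 Proof of Theorem 4.2

**The construction.** Let $d=1$ and $q_t=1$ for all $t$. Fix parameters $0<M\le T/2$, $0<\alpha\le\frac12$ and $b\ge1$.

Call $n=\lfloor I/2\rfloor\ge I/3$ of the tools *rare*. Let the distribution $\sigma$ give each rare tool probability $\nu=M/(nT)$ and spread the remaining mass evenly over the other tools. Then $\sigma_i\le\min\{\frac12,\frac2I\}$ for all $i$. Put $\Theta_1=\log\sigma$, and put $\Theta^j=\Theta_1+be_j$ for each rare $j$.

Mark each round independently with probability $\alpha$. The policy does not see the marks. We use the following environments, in which every label not otherwise specified is drawn independently from $\sigma$.

- In $P$, all labels are drawn from $\sigma$.
- In $Q$, marked rounds are unanswerable.
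- In $P_j$, marked rounds have label $j$, up to and including the first marked round on which the policy calls $j$.
- In $P_j'$, all marked rounds have label $j$. This environment is i.i.d.

Let $\phi(z)=z-1-\log z\ge0$, and define
$$\Phi=\frac1{nT}\sum_{t}\sum_{j\text{ rare}}\phi\Big(\frac{p_{t,j}}\nu\Big),\qquad\rho=\mathbb E_Q\sqrt\Phi,\qquad\delta=Q(\Phi>1)+\frac{4\alpha M}{n}.$$
Since $\mathrm{KL}(\sigma\|p_t)=\sum_i\sigma_i\phi(p_{t,i}/\sigma_i)$,
$$\mathbb E_P[\mathrm{Reg}(\Theta_1)]\ge M\,\mathbb E_P\Phi,\qquad\mathbb E_Q[\mathrm{Reg}(\Theta_1)]\ge(1-\alpha)M\,\mathbb E_Q\Phi.\tag{7}$$

**Lemma B.1.** *For every policy,*
$$\frac1n\sum_{j\text{ rare}}\mathbb E_{P_j}[\mathrm{Reg}(\Theta^j)]\ge\alpha T\big(b(1-\delta)-\sqrt2\rho\big)-Me^b .$$
*With $P_j'$ in place of $P_j$, the same bound holds after subtracting $\alpha T\delta\log(1/\nu)$.*

*Proof.* The softmax normalizer of $\Theta^j$ is $1+\nu(e^b-1)$. A round with label $y$ therefore contributes at least
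$$\log\frac{\sigma_y}{p_{t,y}}+b\,\mathbb 1\{y=j\}-\nu e^b$$
to $\mathrm{Reg}(\Theta^j)$. When $y$ is drawn from $\sigma$, the first term has nonnegative conditional mean.

Let $A_{t,j}$ be the event that $j$ was not called on any marked round before $t$. Run $P_j$ and $Q$ with the same randomness. On $A_{t,j}$, all earlier marked rounds were failures in both runs, so the runs produce the same $p_t$. The event itself is also the same in both runs. The mark of round $t$ is independent of $(A_{t,j},p_t)$. Writing $\log_+=\max\{0,\log\}$, we get
$$\mathbb E_{P_j}[\mathrm{Reg}(\Theta^j)]\ge\alpha\sum_t\Big(b\,Q(A_{t,j})-\mathbb E_Q\log_+\frac{p_{t,j}}\nu\Big)-Me^b.\tag{8}$$

The inequality $e^s-1-s\ge s^2/2$ for $s\ge0$ shows that $\log_+z\le\sqrt{2\phi(z)}$. By Cauchy–Schwarz, the average of $\log_+(p_{t,j}/\nu)$ over $t$ and rare $j$ is at most $\sqrt{2\Phi}$.

Next put $Y_t=\sum_{s\le t}\sum_{j\text{ rare}}p_{s,j}$. Since $z\le2\phi(z)+2$, the event $\Phi\le1$ implies $Y_T\le4M$. Under $Q$, the expected number of marked rounds $t$ on which $Y_t\le4M$ and a rare tool is called is
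$$\alpha\,\mathbb E_Q\sum_t\mathbb 1\{Y_t\le4M\}(Y_t-Y_{t-1})\le4\alpha M.$$
Hence $\frac1n\sum_jQ(A_{t,j}^c)\le\delta$ for every $t$. Averaging (8) over $j$ proves the first claim.

In $P_j'$, the only change is on marked rounds in $A_{t,j}^c$. On each of them, $\log(\sigma_j/p_{t,j})+b\ge-\log(1/\nu)$. This gives the second claim. ∎

The next lemma does not assume (A), and $\Lambda$ is a free parameter in it.

**Lemma B.2.** *Let $\Lambda\ge64$, $T\ge I\Lambda/4$ and $1\le b\le\Lambda/4$. Take $\alpha=\frac14\sqrt{I\Lambda/T}$ and $M=\sqrt{IT}e^{-\Lambda/2}$. If a policy has $\mathbb E_P[\mathrm{Reg}(\Theta_1)]\le\sqrt{IT}e^{-\Lambda}$, then for some rare $j$,*
$$\mathbb E_{P_j}[\mathrm{Reg}(\Theta^j)]\ge\tfrac18\,b\sqrt{IT\Lambda}.$$
*If also $\log(1/\nu)\le4\Lambda$, the same holds for some $P_j'$.*

*Proof.* The hypotheses give $\alpha\le\frac12$ and $M\le T/2$. By (7), $\mathbb E_P\Phi\le e^{-\Lambda/2}$.

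Let $W$ be the likelihood ratio of $Q$ to $P$ on the policy's view, which consists of its private randomness, calls and feedback. Given the past and $i_t=i$, the feedback is Bernoulli with mean $\sigma_i$ under $P$ and mean $(1-\alpha)\sigma_i$ under $Q$. So $W$ is a product of $T$ factors, each with conditional second moment
$$1+\frac{\alpha^2\sigma_i}{1-\sigma_i}\le1+\frac{4\alpha^2}I$$
under $P$. Therefore $\mathbb E_PW^2\le e^{4\alpha^2T/I}=e^{\Lambda/4}$. By Cauchy–Schwarz,
$$\rho=\mathbb E_P[W\sqrt\Phi]\le e^{-\Lambda/8}.$$

Markov's inequality gives $Q(\Phi>1)\le\rho$, so $\delta\le e^{-\Lambda/8}+3\sqrt\Lambda e^{-\Lambda/2}$. Also $Me^b\le\sqrt{IT}e^{-\Lambda/4}\le e^{-16}\alpha T$. For $\Lambda\ge64$, the first bound of Lemma B.1 is thus at least $0.99\,b\alpha T$, and $4\Lambda\delta\le0.1$. Both claims follow, since $b\alpha T/2=\frac18b\sqrt{IT\Lambda}$. ∎

We now prove the two terms of the theorem separately. Choosing the initialization for the larger one gives at least half of their sum.

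**The term $D\sqrt{IT}$, for all policies.** Let
$$d=\min\{\lfloor D^2\rfloor,\lfloor T/(16I)\rfloor\},\qquad T'=\lfloor T/d\rfloor .$$
Then $d\ge D^2/32$ and $T'\ge\max\{16I,\,T/(2d)\}$. Use $d$ consecutive blocks of length $T'$, with query $e_k$ throughout block $k$. Every column of $\Theta_1$ is the initialization of Lemma B.2 for horizon $T'$, $\Lambda=64$ and $b=1$.

Choose the environments of the blocks in order. Once the earlier ones are fixed, the policy acts in block $k$ as a randomized policy for the one-query problem, with the earlier history as private randomness. By Lemma B.2, its expected regret in this block is at least $e^{-64}\sqrt{IT'}$, either in $P$ against the unchanged column or in some $P_j$ against a column at distance one. Use that environment and that column.

Fill any remaining rounds with $q_t=0$ and uniform labels, which contribute nonnegative expected regret. The resulting comparator is within $\sqrt d\le D$ of $\Theta_1$. The total regret is at least $e^{-64}d\sqrt{IT'}\ge cD\sqrt{IT}$.

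**The term $\min\{D,L\}N$.** If $L<64$, then $N\le e^{64}\sqrt{IT}$, and the previous bound suffices. So assume $L\ge64$ and take $b=\min\{D,L/4\}$. All choices below have $M\ge\epsilon$, and hence $\log(1/\nu)\le\log(IT/\epsilon)\le4L$.

*Closed catalog.* The environment $P$ is closed, so an $\epsilon$-harmless policy satisfies the hypothesis of Lemma B.2 with $\Lambda=L$. Its regret is at least $\frac1{32}\min\{D,L\}\sqrt{ITL}$ in some i.i.d. environment $P_j'$.

*Open catalog.* Now the policy must also be harmless in $Q$. For $s\in\{1,L\}$, take
$$M=200s\epsilon,\qquad\alpha=\min\Big\{\frac12,\ \frac{n}{400sM}\Big\}.$$
Since $\epsilon=\sqrt{IT}e^{-L}$ and $L\ge64$, we have $M\le T/2$ and
$$\alpha T\ge\min\Big\{\frac T2,\ \frac{IT}{240000\,s^2\epsilon}\Big\}\ge\sqrt{IT},\qquad Me^b\le200Le^{-3L/4}\sqrt{IT}\le0.01\,\alpha T .$$
By (7), $\mathbb E_Q\Phi\le0.01/s$. Thus $\rho\le0.1$ and $\delta\le0.02/s$.

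For $s=1$, Lemma B.1 gives regret at least $\alpha T(0.98b-0.16)\ge b\alpha T/2$ in some $P_j$. This is at least $c\min\{D,L\}N$.

For $s=L$, we have $\delta\log(1/\nu)\le0.08$, so Lemma B.1 gives regret at least $b\alpha T/2$ in some $P_j'$. This is the stated i.i.d. bound. ∎

### B.4 Proof of Corollary 4.4

Here $I\le T$ and $1\le L\le4\log T$, so (A) holds. Theorem 4.1 gives the regret bound.

If the labels follow the frozen retriever, harmlessness says that
$$\mathbb E\sum_t\mathrm{KL}\big(p(q_t,\Theta_1)\,\|\,p_t\big)\le\epsilon .$$
Couple the two retrievals maximally in each round. By Pinsker's inequality and Cauchy–Schwarz, the expected number of disagreements is at most $\sqrt{\epsilon T/2}\le1/T$. ∎

### B.5 Proof of Theorem 4.5

Let $v=(\frac12,\frac14,\frac14)$ and $v'=(\frac12,\frac38,\frac18)$. For $z\in\{v,v'\}$, put $\Theta^z=B\log z$. Set $\Theta_1=\Theta^v$ and $\Theta'=\Theta^{v'}$. Their distance is $B\big(\log^2\frac32+\log^22\big)^{1/2}\le B$.

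Define an i.i.d. environment $\mathcal E_z$ as follows.

- With probability $B/(B+1)$, the query is $1/B$ and the label is $1$.
- With probability $1/(B+1)$, the query is $1$ and the label has law $\zeta^z=p(1,\Theta^z)+z-e_1$.

The vector $\zeta^z$ is a distribution, because $p_1(1,\Theta^z)\ge\frac12$.

Let $F_z$ be the expected loss in $\mathcal E_z$. Since $p(1/B,\Theta^z)=z$,
$$\nabla F_z(\Theta^z)=\frac{z-e_1}{B+1}+\frac{p(1,\Theta^z)-\zeta^z}{B+1}=0 .$$
The excess loss is therefore the Bregman divergence of the expected log-normalizer. With Pinsker's inequality,
$$F_z(\Theta)-F_z(\Theta^z)=\mathbb E_q\,\mathrm{KL}\big(p(q,\Theta^z)\,\|\,p(q,\Theta)\big)\ge\|z-p(1/B,\Theta)\|_\infty^2.\tag{9}$$
For an embedding-only policy, the expected regret against $\Theta^z$ is the expected sum of these excess losses at $\Theta_t'$.

Call round $t$ *near* if $\|v-p(1/B,\Theta_t')\|_\infty\le\frac1{16}$, and *far* otherwise. By (9), every far round costs at least $1/256$ in $\mathcal E_v$, and every near round costs at least $1/256$ in $\mathcal E_{v'}$. No round has negative cost. Harmlessness thus bounds the expected number of far rounds in $\mathcal E_v$ by $256\epsilon$.

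On a near round with query $1$, the ratios $p_{t,2}/p_{t,1}$ and $p_{t,3}/p_{t,1}$ are at most $(5/7)^B$. So the policy calls tool $2$ or $3$ with probability at most $2(3/4)^B$. Also $|\zeta^v_1-\zeta^{v'}_1|\le2(3/4)^B$.

Run both environments with the same queries and the same policy randomness, and couple the events $\{i_t^*=1\}$ maximally. The feedback can first differ only on a round with query $1$, and only if the policy calls tool $2$ or $3$ or those events disagree. The probability that it ever differs is at most
$$\frac{256\epsilon}{B+1}+4T\Big(\frac34\Big)^B\le\frac18+\frac18 .$$
The expected number of near rounds in $\mathcal E_{v'}$ is therefore at least $T-256\epsilon-T/4\ge T/2$. By (9), the expected regret against $\Theta'$ is at least $T/512$. ∎
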